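# Necessary and Sufficient Conditions for the Functional Limit Law of Regression Estimates with Polynomially Mixing Errors and Polynomial Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the error sequences for which a linear estimate of a regression function, computed from $m$ dependent curves, satisfies the central limit theorem in $C[0,1]$. The errors are strictly stationary, with bounded pointwise moments of order $p>2$, a continuous long-run covariance, and strong mixing coefficients $O(k^{-r})$, $r>p/(p-2)$. The bandwidth is not smaller than some negative power of $m$. Nothing is assumed about the trajectories. The centered estimate converges if and only if its Gaussian limit is continuous and the sample can be cut into short blocks with uniformly negligible sums. The invariance principle holds if and only if the limit is continuous and all short blocks are negligible. Examples show that the restriction on the bandwidth and the exponent of the block length are sharp.

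## 1. INTRODUCTION

Simultaneous inference on a mean response curve usually rests on a limit theorem in the uniform norm. We consider the model with repeated measurements

$$Y^{(j)}(x)=g(x)+e^{(j)}(x),\qquad E\,e^{(j)}(x)=0,\qquad 1\le j\le m,$$

in which each curve is observed at points $x_1,\dots,x_n$ of $[0,1]$, and $g$ is estimated by a weighted average $g_{nm}$ of the observations.

Hart and Wehrly [11] studied this model for independent curves. Fraiman and Pérez Iribarren [9, Theorem 3.8] allowed strong mixing between curves and proved that $m^{1/2}(g_{nm}-g)$ converges in $C[0,1]$ to a Gaussian process $\gamma$. Their trajectories are Hölder continuous of order greater than $1/2$, which excludes Brownian motion, and the required mixing rate depends on this order.

Later results also rely on some regularity of the errors. Degras [7] and Berger, Hermann, and Holzmann [2] treat independent Hölder curves observed with noise, and Dette, Kokot, and Aue [8] treat $\varphi$-mixing curves. Kutta and Kokoszka [14] obtain an invariance principle, with a rate, under strong mixing. They assume $p>4$ moments of the supremum, increments that are Hölder of order greater than $1/2$ in $L^p$, and a mixing exponent $r>3+9/(p-4)$. Dedecker, Kroll, Merlevède, and Wendler [6] give bracketing conditions under geometric strong mixing.

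The closest work is that of Bastian and Kutta [1]. They show that the maximal error over a grid of polynomial size can converge even when the average of the curves is not tight, and they give criteria for the validity of the resulting bands. They assume geometric physical dependence, Hölder increments in $L^2$, and a fourth moment of the supremum.

In this paper sufficient conditions are replaced by a characterization, valid for each individual error sequence. Suppose that the errors are strictly stationary, have bounded pointwise moments of order $p>2$ and a continuous long-run covariance, and are strongly mixing at a rate $k^{-r}$ with $r>p/(p-2)$. Suppose also that the smoother has polynomial resolution (H4 below). Fix $b\approx m^\beta$ with $1/(1+r)<\beta<1$. We prove the following.

* The centered estimate satisfies the central limit theorem in $C[0,1]$ if and only if $\gamma$ is continuous and the sample can be cut into blocks of $b$ to $4b$ curves whose smoothed sums are uniformly $o_P(m^{1/2})$. The cuts may depend on the data.
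* The invariance principle holds if and only if $\gamma$ is continuous and *all* blocks of at most $4b$ curves are negligible in this sense.
* For independent curves, both statements reduce to the continuity of $\gamma$ and a tail condition on one smoothed curve.

The trajectories may be discontinuous or unbounded. We do not treat measurement noise or the case $p=2$, and we obtain no rate of convergence.

The form of the criterion recalls the theorem of Pisier and Zinn [16] for independent variables in $L^p$, whose direct analogue in $C[0,1]$ is false. That smoothing can make the continuity of the limit sufficient is known for density estimates from independent data; see Giné and Nickl [10] and Radulović and Wegkamp [17]. Our main tool is a version of the inequality of Hoffmann-Jørgensen [13] for strongly mixing sequences. It uses the idea, described by Bradley [3, Theorem 2.2], that strong mixing gives small correlations outside small sets.

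Section 2 defines the estimates and states the assumptions. Section 3 has three parts: inequalities for mixing sequences, the limit on small sets of points, and the limit on $C[0,1]$. Section 4 contains the examples. In the Appendix we check the assumptions for the usual weights and recover Theorem 3.8 of [9].

## 2. THE ESTIMATES AND THE ASSUMPTIONS

Let $g$ be continuous, let $n=n(m)$, and let the design points be distinct. Given weight functions $w_{ni}$, which may depend on $m$, put

$$L_mf(x)=\sum_{i=1}^n w_{ni}(x)f(x_i),\qquad g_{nm}=m^{-1}\sum_{j=1}^m L_mY^{(j)}.$$

We write $|f|_\infty$ for the supremum norm, $\omega(f,\delta)$ for the modulus of continuity, and $\|\xi\|_p=(E|\xi|^p)^{1/p}$. The letter $C$ denotes constants that do not depend on $m$.

For two $\sigma$-fields let $\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|$, over $A\in\mathcal A$ and $B\in\mathcal B$. Let $\alpha(k)$ be the supremum over $j$ of this coefficient for $\sigma(e^{(i)},i\le j)$ and $\sigma(e^{(i)},i\ge j+k)$. If $\xi$ and $\xi'$ are measurable with respect to $\mathcal A$ and $\mathcal B$, and $\alpha=\alpha(\mathcal A,\mathcal B)$, then (see [5, 18])

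$$|\operatorname{cov}(\xi,\xi')|\le4\alpha\|\xi\|_\infty\|\xi'\|_\infty,\qquad |\operatorname{cov}(\xi,\xi')|\le C\alpha^{1-2/p}\|\xi\|_p\|\xi'\|_p.\tag{2.1}$$

The first inequality gives $E|E(\xi'\mid\mathcal A)-E\xi'|\le4\alpha\|\xi'\|_\infty$.

**H1.** For some $p>2$ and $r>p/(p-2)$, $\sup_{j,x}\|e^{(j)}(x)\|_p<\infty$ and $\alpha(k)=O(k^{-r})$.

**H2.** The sequence $\{e^{(j)},j\in\mathbb Z\}$ is strictly stationary, and $\Gamma(x,y)=\sum_{k\in\mathbb Z}E\,e^{(0)}(x)e^{(k)}(y)$ is continuous.

**H3.** The weights are continuous, and $|L_mf-f|_\infty\to0$ for every $f\in C[0,1]$.

**H4.** The smoothed errors $X^{(j)}=L_me^{(j)}$ satisfy $m^{1/2}\sup_jE\,\omega(X^{(j)},m^{-\kappa})\to0$ for some $\kappa\ge1$.

**Remark 2.1.** (a) By (2.1) the series in H2 converges uniformly. Hence $\Gamma$ is continuous if $e^{(0)}$ is continuous in mean square.

(b) By the Banach–Steinhaus theorem, H3 implies $\sum_i|w_{ni}(x)|\le C$.

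(c) We call the weights *local with bandwidth* $h=h_m\to0$ if $w_{ni}(x)=0$ for $|x-x_i|>h$ and

$$\sum_iw_{ni}(x)=1,\qquad\sum_i|w_{ni}(x)|\le C,\qquad\sum_i|w_{ni}(x)-w_{ni}(y)|\le C|x-y|/h.$$

Under H1, such weights satisfy H3 and H4 as soon as $\log(1/h)=O(\log m)$; see the Appendix. In that case H4 does not restrict the errors.

Let $\gamma$ be a centered Gaussian process with covariance $\Gamma$. We say that $\gamma$ is *continuous* if it has a continuous version, and we then use that version. For an interval of integers $I$ put

$$S_I=m^{-1/2}\sum_{j\in I}X^{(j)},\qquad S_k=S_{(0,k]}.$$

Thus $S_m=m^{1/2}(g_{nm}-Eg_{nm})$. Let $W_m(u,x)$ equal $S_k(x)$ at $u=k/m$ and be linear in $u$ between these values. We say that the *CLT* holds if $S_m$ converges in law in $C[0,1]$. We say that the *invariance principle* holds if $W_m$ converges in law in $C([0,1]^2)$.

Finally, fix $\beta$ and put $b=\lceil m^\beta\rceil$. A partition of $\{1,\dots,m\}$ into intervals is *admissible* if all their lengths lie in $[b,4b]$. Define

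$$\Delta_m=\min_{\Pi\ \mathrm{admissible}}\ \max_{I\in\Pi}|S_I|_\infty,\qquad \Delta_m^*=\max_{I\subset[1,m],\ |I|\le4b}|S_I|_\infty .$$

## 3. ASYMPTOTIC RESULTS

### A. Inequalities for Mixing Sequences

**Lemma 3.1.** *Let $\alpha(\mathcal A,\mathcal B)\le a$ and $\rho>0$. There are $A^0\in\mathcal A$ and $B^0\in\mathcal B$, with $P(A^0)+P(B^0)\le4a/\rho$, such that*

$$P(A\cap B)\le P(A)P(B)+\rho\{P(A)+P(B)\}\tag{3.1}$$

*for all $A\in\mathcal A$ disjoint from $A^0$ and all $B\in\mathcal B$ disjoint from $B^0$.*

**Proof.** By Zorn's lemma, take a maximal family of pairs $(A_i,B_i)$ violating (3.1), with the $A_i$ disjoint and the $B_i$ disjoint. The family is countable because $P(A_i)>0$. By maximality, (3.1) holds with $A^0=\bigcup A_i$ and $B^0=\bigcup B_i$.

For a finite subfamily, average over independent random signs $\epsilon_i$ and use (2.1):

$$\rho\sum_i\{P(A_i)+P(B_i)\}\le\sum_i\operatorname{cov}(1_{A_i},1_{B_i})=E_\epsilon\operatorname{cov}\Big(\sum_i\epsilon_i1_{A_i},\sum_i\epsilon_i1_{B_i}\Big)\le4a.\qquad∎$$

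The point of the next inequality is that the mixing coefficient is not multiplied by the number of coordinates.

**Proposition 3.1.** *Let $\mathcal G_1,\dots,\mathcal G_K$ be $\sigma$-fields, and put $\mathcal P_c=\bigvee_{k<c}\mathcal G_k$ and $\mathcal F_c=\bigvee_{k>c}\mathcal G_k$. Suppose that $\alpha(\mathcal P_c,\mathcal F_c)\le a$ for all $c$. For $t$ in a finite set $T$ and intervals $\Lambda\subset[1,K]$, let $F_\Lambda(t)\ge0$ be measurable with respect to $\bigvee_{k\in\Lambda}\mathcal G_k$ and nondecreasing in $\Lambda$, with $F_\emptyset=0$. Write $F=F_{[1,K]}$. Assume that, for some $s,y\ge0$ and $\rho>0$ and for all $t$ and $c$,*

$$F(t)\le F_{[1,c-1]}(t)+F_{[c+2,K]}(t)+s,\qquad P(F(t)>y)\le\rho.$$

*Then, with $H=1+\log_2K$, for every integer $J\ge1$,*

$$P\Big(\max_tF(t)>2^J(y+s)\Big)\le 4\cdot5^JKa/\rho+|T|(8H\rho)^J.$$

**Proof.** Apply Lemma 3.1 to each pair $(\mathcal P_c,\mathcal F_c)$, and let $G_0$ be the complement of the union of all the exceptional sets. Define

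$$G_{j+1}=G_j\cap\bigcap_c\{P(G_j\mid\mathcal P_c)\ge\tfrac12,\ P(G_j\mid\mathcal F_c)\ge\tfrac12\}.$$

Doob's maximal inequality, applied in both directions of time, gives $1-P(G_{j+1})\le5(1-P(G_j))$. Hence $1-P(G_J)\le4\cdot5^JKa/\rho$.

Let $A\in\mathcal P_c$ and $B\in\mathcal F_c$, with $P(A)\le\rho$. Put

$$A'=A\cap\{P(G_j\mid\mathcal P_c)\ge\tfrac12\},\qquad B'=B\cap\{P(G_j\mid\mathcal F_c)\ge\tfrac12\}.$$

Up to null sets, $A'$ and $B'$ avoid the exceptional sets of the pair $(\mathcal P_c,\mathcal F_c)$. Moreover $P(A')\le2P(G_j\cap A)$ and $P(B')\le2P(G_j\cap B)$. By (3.1),

$$P(G_{j+1}\cap A\cap B)\le P(A'\cap B')\le4\rho\{P(G_j\cap A)+P(G_j\cap B)\}.\tag{3.2}$$

Now fix $t$ and put $y_j=2^j(y+s)-s$, so that $y_{j+1}=2y_j+s$. On the event $\{F>y_j\}$ define

$$\tau=\min\{k:F_{[1,k]}>y_j\},\qquad\tau'=\max\{k:F_{[k,K]}>y_j\}.$$

Outside this event put $\tau=\infty$ and $\tau'=-\infty$. If $F>y_j$ and $\tau'\le\tau+1$, the hypothesis with $c=\tau$ gives $F\le y_{j+1}$. Therefore $F>y_{j+1}$ forces $\tau+2\le\tau'$.

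Let $d(c)$ be the largest power of two dividing $c$, and put

$$A_c=\{c-d(c)\le\tau<c\}\in\mathcal P_c,\qquad B_c=\{c<\tau'\le c+d(c)\}\in\mathcal F_c.$$

If $\tau+2\le\tau'$, choose $c$ strictly between $\tau$ and $\tau'$ with $d(c)$ maximal. Then $A_c\cap B_c$ occurs, because $c\pm d(c)$ are divisible by $2d(c)$.

All the events $A_c$ and $B_c$ are contained in $\{F>y_j\}$. For each value of $d(c)$, at most one $A_c$ and at most one $B_c$ can occur. Summing (3.2) over $c$, we obtain

$$P(G_{j+1},F>y_{j+1})\le8H\rho\,P(G_j,F>y_j).$$

Iterate this $J$ times and sum over $t$. The events $G_j$ do not depend on $t$, so the result follows. ∎

We also need a scalar bound of Fuk–Nagaev type (compare [18, Chap. 6]) that involves the true variance.

**Lemma 3.2.** *Assume H1. Let $\xi_j$ be centered, $\sigma(e^{(j)})$-measurable variables with $\|\xi_j\|_p\le A$. Suppose that, for some $\sigma\ge0$ and $\nu>0$ and all intervals $I\subset[1,m]$,*

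$$\Big\|\sum_{j\in I}\xi_j\Big\|_2\le|I|^{1/2}(\sigma+A|I|^{-\nu}).\tag{3.3}$$

*Then there is $\eta\in(0,1)$, depending only on $p,r,\nu$, such that for all $q\ge1$,*

$$P\Big(\max_{k\le m}\Big|m^{-1/2}\sum_{j\le k}\xi_j\Big|>C(\sigma\sqrt q+m^{-\eta})\Big)\le C(e^{-q}+m^{-\eta}).$$

*The constant $C$ depends only on $A$, $\nu$, and the constants in H1.*

**Proof.** We may assume $q\le\log m$. The exponent $\eta$ will be decreased finitely many times. Since $r>p/(p-2)$, we can choose $\lambda>1/(1+r)$ and $\mu>1/(2p-2)$ with $\lambda+\mu<1/2$. We can also choose $p'\in(2,p)$ with $r>p'/(p'-2)$.

Write $\xi_j=\xi_j'+\xi_j''$, where $\xi_j'$ is $\xi_j1\{|\xi_j|\le m^\mu\}$ minus its mean. Then

$$m^{-1/2}\sum_{j\le m}E|\xi_j''|\le Cm^{1/2-(p-1)\mu},\qquad\|\xi_j''\|_{p'}\le Cm^{-\mu(p/p'-1)},$$

and both exponents are negative. By the first bound and Markov's inequality, the $\xi_j''$ may be discarded. By the second bound and (2.1) with exponent $p'$, the $\xi'_j$ satisfy (3.3) with $\sigma+Cm^{-\eta}$ in place of $\sigma$.

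Cut $[1,m]$ into blocks of length $\ell=\lceil m^\lambda\rceil$. Within a block, the partial sums of $m^{-1/2}\xi_j'$ are bounded by $s=2\ell m^{\mu-1/2}$, which is of the order of a negative power of $m$. It is therefore enough to treat the sums $U_1,\dots,U_K$ over the odd blocks, the even blocks being similar. We have $|U_k|\le s$ and $\sum EU_k^2\le V$, where $V=C(\sigma+m^{-\eta})^2$.

For $0<\theta\le1/s$ put $Q_k=\theta U_k+\theta^2U_k^2$ and $\hat Q_k=E(Q_k\mid U_1,\dots,U_{k-1})$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the sequence $\exp\sum_{i\le k}(\theta U_i-\hat Q_i)$ is a supermartingale. By (2.1),

$$\sum_kE|\hat Q_k-EQ_k|\le8K\alpha(\ell)\le Cm^{1-\lambda(1+r)}.$$

Thus, outside an event of probability at most $e^{-q}+Cm^{-\eta}$,

$$\theta\max_k\sum_{i\le k}U_i\le q+1+\theta^2V.$$

With $\theta=\min(1/s,\sqrt{q/V})$, the maximum is at most $3\sqrt{qV}+2qs$. The same argument applies to $-U_k$. ∎

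### B. Asymptotic Distribution on Small Sets of Points

Assume H1 and H2. By (2.1), $|E\,e^{(0)}(x)e^{(k)}(y)|\le C(1+|k|)^{-r(1-2/p)}$, and $r(1-2/p)>1$. Hence, for some $\nu>0$ and uniformly in $x$ and $y$,

$$|I|^{-1}\operatorname{cov}\Big(\sum_{j\in I}e^{(j)}(x),\sum_{j\in I}e^{(j)}(y)\Big)=\Gamma(x,y)+O(|I|^{-2\nu}).$$

Let $\phi$ be a finite linear combination of point evaluations, the sum of the absolute values of its coefficients being bounded. Then Lemma 3.2 applies with

$$\xi_j=\phi(e^{(j)}),\qquad\sigma=\|\phi(\gamma)\|_2.\tag{3.4}$$

From now on $\eta$ is the corresponding exponent.

**Lemma 3.3.** *Assume H1 to H3. Let $y_{m,i}\to y_i$ in $[0,1]$, for $1\le i\le d$. Then $\{W_m(\cdot,y_{m,i})\}_{i\le d}$ converges in law to a Brownian motion with covariance matrix $(\Gamma(y_i,y_{i'}))$.*

**Proof.** Put $\phi_m(f)=L_mf(y_{m,i})-f(y_i)$. By H3, $\phi_m\to0$ uniformly on compact subsets of $C[0,1]$, in particular on $\{\Gamma(\cdot,y):y\in[0,1]\}$. So $\|\phi_m(\gamma)\|_2\to0$. By (3.4), we may replace $X^{(j)}(y_{m,i})$ by $e^{(j)}(y_i)$.

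Herrndorf [12, Corollary 1] proves Donsker's theorem for centered sequences that are bounded in $L^p$, provided that $\sum\alpha(k)^{1-2/p}<\infty$ and that the variance of the normalized sum has a positive limit. This applies to every linear combination of the $e^{(j)}(y_i)$ with a positive limit variance. The other combinations are negligible by Lemma 3.2. Mixing makes increments over disjoint time intervals asymptotically independent, and the joint convergence follows. ∎

Let $D_m$ be the dyadic grid in $[0,1]$ of mesh $2^{-\lceil\kappa\log_2m\rceil}$, so that $|D_m|\le3m^\kappa$. Write $|f|_D=\max_{x\in D_m}|f(x)|$.

**Lemma 3.4.** *Assume H1 to H4, and let $\gamma$ be continuous. There are maps $\pi_m:[0,1]\to D_m$, with $\sup_x|\pi_mx-x|\to0$, such that $R_I=S_I-S_I\circ\pi_m$ and $R_k=R_{(0,k]}$ have the following properties.*

(i) *For each $\varepsilon>0$, $\max_{x\in D_m}P(\max_{k\le m}|R_k(x)|>\varepsilon)=O(m^{-\eta})$.*

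(ii) *$|R_I|_\infty=|R_I|_D+o_P(1)$, uniformly over intervals $I\subset[1,m]$.*

(iii) *$W_m(u,\pi_mx)$ converges in law, for the uniform norm, to the continuous centered Gaussian process $W$ with covariance $\min(u,u')\Gamma(x,x')$.*

**Proof.** We use two facts about a finite centered Gaussian family $\{\gamma_t,t\in T\}$, with distance $d(t,t')=\|\gamma_t-\gamma_{t'}\|_2$ (see [15, 19]).

* *Sudakov's inequality.* If $N$ points are at mutual distance at least $\varepsilon$, then $\varepsilon\sqrt{\log N}\le CE\max\gamma_t$.
* *Talagrand's theorem.* There are sets $T_l\subset T$, with $|T_0|=1$ and $|T_l|\le2^{2^l}$, such that $\max_t\sum_l2^{l/2}d(t,T_l)\le CE\max\gamma_t$.

Put $\gamma_m=L_m\gamma$. By H3 and dominated convergence, $E|\gamma_m-\gamma|_\infty\to0$. Hence

$$\theta_m=m^{-1}+E\,\omega(\gamma_m,1/\log m)\to0.$$

Divide $[0,1]$ into $\lceil\log m\rceil$ equal cells. In each cell, take a maximal set of grid points whose mutual distances $\|\gamma_m(x)-\gamma_m(y)\|_2$ are at least $\varepsilon_m=(\theta_m/\log m)^{1/2}$. By Sudakov's inequality, the union $N_m$ of these sets has $m^{o(1)}$ points. For $x\in D_m$, let $\pi_mx$ be a point of $N_m$ in the same cell and within distance $\varepsilon_m$ of $x$. For any other $x$, first round down to $D_m$.

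Now (i) follows from (3.4) with $\sigma\le\varepsilon_m$ and $q=\log m$. Property (ii) follows from H4, because $\omega(S_I,m^{-\kappa})\le m^{-1/2}\sum_{j\le m}\omega(X^{(j)},m^{-\kappa})$.

For (iii), fix $\delta>0$ and let $T$ be the set of pairs $t=(x,y)\in N_m^2$ with $|x-y|\le\delta$. Put

$$Z_k(t)=S_k(x)-S_k(y),\qquad\gamma_t=\gamma_m(x)-\gamma_m(y).$$

In Talagrand's theorem we may take $T_L=T$ for some $L=O(\log\log m)$. Join each $t$ to $T_0$ through its nearest points in $T_{L-1},\dots,T_1$.

There are at most $\min(2^{2^{l+1}},|T|^2)$ links between $T_l$ and $T_{l-1}$. Fix $z\ge1$ and apply (3.4) to each of these links with $q=2^{l+1}+z$. The total exceptional probability is at most

$$Ce^{-z}+CL|T|^2m^{-\eta}=Ce^{-z}+o(1).$$

Outside the exceptional event, we sum along the chains and use that $Z_k$ vanishes on the diagonal. This gives

$$\max_{k\le m}\max_{t\in T}|Z_k(t)|\le C\sqrt z\,E\,\omega(\gamma_m,\delta)+o(1).$$

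Letting $m\to\infty$, then $\delta\to0$, then $z\to\infty$, we see that $S_k\circ\pi_m$ is asymptotically equicontinuous, uniformly in $k$. Together with Lemma 3.3, this proves (iii). ∎

### C. Asymptotic Distribution on $C[0,1]$

We can now prove the main result.

**Theorem 3.1.** *Assume H1 to H4, and let $1/(1+r)<\beta<1$.*

(i) *The CLT holds if and only if $\gamma$ is continuous and $\Delta_m\to0$ in probability. The limit is then $\gamma$.*

(ii) *The invariance principle holds if and only if $\gamma$ is continuous and $\Delta_m^*\to0$ in probability. The limit is then $W$.*

(iii) *If the curves are independent, each of the two limit theorems holds if and only if $\gamma$ is continuous and*

$$mP(|L_me^{(1)}|_\infty>\varepsilon m^{1/2})\to0\quad\text{for all }\varepsilon>0.\tag{3.5}$$

(iv) *$m^{1/2}(g_{nm}-g)$ converges in law to $\gamma$ in $C[0,1]$ if and only if the conditions in* (i) *hold and $m^{1/2}|L_mg-g|_\infty\to0$.*

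**Proof.** By Lemma 3.3, any limit of $S_m$ in $C[0,1]$ is a continuous version of $\gamma$. We may therefore assume that $\gamma$ is continuous. Lemma 3.4 then gives the equivalences

$$\text{CLT}\iff|R_m|_D\to_P0,\qquad\text{invariance principle}\iff\max_{k\le m}|R_k|_D\to_P0.\tag{3.6}$$

The direct implications use tightness and $\sup_x|\pi_mx-x|\to0$. Since $b=o(m)$, the same lemma gives, uniformly over $I\subset[1,m]$ with $|I|\le4b$,

$$\tfrac12|R_I|_D\le|S_I|_\infty\le|R_I|_D+o_P(1).\tag{3.7}$$

Fix $0<\eta_1<\min(\eta,\beta(1+r)-1)$ and an integer $J>\kappa/\eta_1$. We will use Proposition 3.1 with $T=D_m$, $\rho=m^{-\eta_1}$, and $K\le m$. Its term $|T|(8H\rho)^J$ then tends to zero.

*Sufficiency in* (i) *and* (ii). Fix $\varepsilon>0$. Let $B_1,\dots,B_K$ be the consecutive blocks of length $b$ in $[1,m]$, the last one possibly shorter. Let $\mathcal G_k$ be generated by the curves in $B_k$. We may take $a=\alpha(b)$, and then $Ka/\rho\to0$.

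For $x\in D_m$, call an interval $I$ *good* if $b\le|I|\le4b$ and $|R_I(x)|\le\varepsilon$. Let $F_\Lambda(x)$ be the maximum of $|R_I(x)|$ over all intervals $I\subset\bigcup_{k\in\Lambda}B_k$ that can be partitioned into good intervals. Put $F_\Lambda(x)=0$ if there is no such interval.

At most three disjoint good intervals meet $B_c\cup B_{c+1}$. So the first hypothesis of Proposition 3.1 holds with $s=3\varepsilon$. Also $F(x)\le2\max_k|R_k(x)|$, so by Lemma 3.4(i) the second hypothesis holds with $y=\varepsilon$, for large $m$. Consequently

$$P\Big(\max_{x\in D_m}F(x)>2^{J+2}\varepsilon\Big)\to0.$$

If $\Delta_m\le\varepsilon/2$, then by (3.7) $[1,m]$ can be partitioned into intervals that are good for every $x$. Hence $|R_m(x)|\le F(x)$. If $\Delta_m^*\le\varepsilon/2$, then $|R_k(x)|\le F(x)+\varepsilon$ for all $k\le m$. Since $J$ does not depend on $\varepsilon$, sufficiency follows from (3.6).

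*Necessity in* (ii). This follows from the tightness of $W_m$ and $b=o(m)$.

*Necessity in* (i), *first step.* Suppose that $|R_m|_D\to_P0$. We claim that

$$\max_{l\le m}P(|R_l|_D>\varepsilon)\to0\quad\text{for all }\varepsilon>0.\tag{3.8}$$

Let $l=l_m\le m$ be any sequence. Put $K=2^{J+1}+1$ and

$$V_k=R_{((k-1)m,\,(k-1)m+l]},\qquad1\le k\le K.$$

Let $\mathcal G_k$ be generated by the curves with index in $((k-1)m,km]$, so that we may take $a=\alpha(m)$. Let $F_\Lambda(x)$ be the number of $k\in\Lambda$ with $|V_k(x)|>\varepsilon$. By stationarity and Lemma 3.4(i), Proposition 3.1 applies with $s=2$ and $y=0$.

Thus, with probability tending to one, every $x\in D_m$ has an index $k\le K$ with $|V_k(x)|\le\varepsilon$. On this event,

$$|R_l|_D=|V_1|_D\le\varepsilon+\sum_{k<K}|V_k-V_{k+1}|_D.$$

But

$$V_k-V_{k+1}=R_{((k-1)m,\,km]}-R_{((k-1)m+l,\,km+l]},$$

and both terms on the right have the law of $R_m$. This proves (3.8).

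*Second step.* Take $1/(1+r)<\beta'<\beta$ and $b'=\lceil m^{\beta'}\rceil$. For $i\le m/b'$, let $\mathcal H_i$ be generated by the curves with index at most $ib'$. Put

$$A_i=\{|R_{ib'}|_D>2\varepsilon\},\qquad A_i'=\{|R_m-R_{ib'}|_D>\varepsilon\},\qquad A=\{|R_m|_D>\varepsilon\}.$$

Since $A_i\subset A\cup A_i'$,

$$P(A_i\mid\mathcal H_{i-1})\le P(A\mid\mathcal H_{i-1})+P(A_i')+|P(A_i'\mid\mathcal H_{i-1})-P(A_i')|.$$

The maximum over $i$ of each term on the right tends to zero in probability. For the first term this is Doob's inequality. For the second it is (3.8) and stationarity. For the third, the sum of the expectations is at most $4(m/b')\alpha(b')\to0$, by (2.1).

So, with probability tending to one, $P(A_i\mid\mathcal H_{i-1})\le1/2$ for all $i$. We have $A_i\in\mathcal H_i$. By successive conditioning, the probability that these bounds hold and that some $\lfloor b/b'\rfloor$ consecutive $A_i$ all occur is at most $m2^{-\lfloor b/b'\rfloor}\to0$.

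Therefore, with probability tending to one, every window $[2ib,(2i+1)b]$, $1\le i<\lfloor m/(2b)\rfloor$, contains an integer $k_i$ with $|R_{k_i}|_D\le2\varepsilon$. Together with $0$ and $m$, these integers define an admissible partition. If also $|R_m|_D\le\varepsilon$, each interval $I$ of this partition satisfies $|R_I|_D\le4\varepsilon$. By (3.7), $\Delta_m\to_P0$.

*Proof of* (iii). Condition (3.5) is equivalent to $\max_{j\le m}|X^{(j)}|_\infty=o_P(m^{1/2})$. If it holds, the proof of sufficiency works with $b=1$ and $a=0$, and gives the invariance principle. Conversely, the CLT implies (3.8). Ottaviani's inequality [15, Lemma 6.2] then gives $\max_k|R_k|_D\to_P0$. So the invariance principle holds, and it implies (3.5).

*Proof of* (iv). Only necessity needs an argument. Put $f_m=m^{1/2}(L_mg-g)$, and suppose that $S_m+f_m$ converges in law to $\gamma$. Let $y_m\to y$ along a subsequence. By Lemma 3.3, both $S_m(y_m)$ and $S_m(y_m)+f_m(y_m)$ converge in law to $\gamma(y)$. Hence $f_m(y_m)\to0$. By compactness $|f_m|_\infty\to0$, and so the CLT holds. ∎

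Moment bounds give a simple way to check the block conditions. Put

$$\tau^*=\frac p2-1-\frac{p-1}{1+r},$$

which is positive under H1.

**Corollary 3.1.** *Assume H1 to H4, and suppose that $\sup_jE|X^{(j)}|_\infty^p=O(m^\tau)$ for some $\tau<\tau^*$. Then the CLT and the invariance principle both hold if and only if $\gamma$ is continuous.*

**Proof.** Choose $\beta>1/(1+r)$ and $\mu$ with $\beta+\mu<1/2$ and $(p-1)\mu>\tau+1/2$. Then

$$\Delta_m^*\le4bm^{\mu-1/2}+m^{-1/2}\sum_{j\le m}|X^{(j)}|_\infty1\{|X^{(j)}|_\infty>m^\mu\}.$$

The first term tends to zero, and the expectation of the second is $O(m^{1/2+\tau-(p-1)\mu})$. ∎

For local weights, the corollary applies under H1 and H2 whenever $h\ge m^{-\tau}$ with $\tau<\tau^*$. It applies to every polynomial bandwidth if all the $|e^{(0)}(x)|$ are bounded by a single variable in $L^p$. Both facts are checked in the Appendix.

For sufficiency, stationarity can be replaced by a weak condition on the increments.

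**Theorem 3.2.** *Assume H1, H3, and H4. Suppose that the covariance of $m^{-1/2}\sum_{j\le m}e^{(j)}$ converges pointwise to a function $\Gamma$. Suppose also that $\sum_iw_{ni}=1$ and that, for some $c,c'>0$,*

$$\sup_j\|e^{(j)}(x)-e^{(j)}(y)\|_p\le C|x-y|^c,\qquad\sum_i|w_{ni}(x)||x_i-x|^c\le Cm^{-c'}.$$

*If $\Delta_m\to_P0$ for some $\beta\in(1/(1+r),1)$, then the CLT holds with limit $\gamma$. In particular, it holds under the moment bound of Corollary 3.1.*

**Proof.** We have $\|X^{(j)}(x)-e^{(j)}(x)\|_p\le Cm^{-c'}$. By (2.1) and Herrndorf's theorem, the finite-dimensional distributions of $S_m$ converge to those of $\gamma$. Also by (2.1), Lemma 3.2 applies to $X^{(j)}(x)-X^{(j)}(y)$ with $\sigma=C|x-y|^c$ and $\nu=c'$.

Let $\pi_m$ round down to a multiple of $2^{-L}$, where $L=\lfloor(\eta/2)\log_2m\rfloor$. Then (i) and (ii) of Lemma 3.4 hold as before.

Apply Lemma 3.2, with $q=l^2$, to each of the $2^l$ dyadic increments of length $2^{-l}$, for $l_0\le l\le L$. The exceptional probability is at most $C\sum_{l\ge l_0}2^le^{-l^2}+o(1)$. Outside the exceptional event,

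$$\omega(S_m\circ\pi_m,2^{-l_0})\le C\sum_{l\ge l_0}l2^{-cl}+o(1).$$

So $S_m\circ\pi_m$ is asymptotically equicontinuous. The proof of sufficiency in Theorem 3.1 does not use stationarity, and it gives $|R_m|_D\to_P0$. Hence $S_m$ is tight. The bound on $\Delta_m^*$ in Corollary 3.1 does not use stationarity either. ∎

## 4. SOME EXAMPLES

In this section the weights are local with bandwidth $h_m$. All the examples use the same construction.

Choose integers $m_l$ and $N_l$ with $m_{l+1}\ge2m_l$ and $4h_{m_l}N_l\le2^{-l}$. Place $N_l$ intervals of length $4h_{m_l}$, with disjoint interiors, in $[2^{-l},2^{1-l}]$. Let $\varphi_{li}$ be the continuous trapezoidal function that equals one on the middle half of the $i$th interval and vanishes outside that interval. Put

$$e^{(j)}=\sum_{l\ge1}\sum_{i\le N_l}c^{(j)}_{li}\varphi_{li},\tag{4.1}$$

where the coefficients belonging to different levels $l$ are independent. Evaluating at the centers of the intervals, we get

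$$|S_m|_\infty\ge\max_i\Big|m^{-1/2}\sum_{j\le m}c_{li}^{(j)}\Big|\qquad\text{for }m=m_l.\tag{4.2}$$

Suppose that distinct coefficient sequences are uncorrelated, and that those of level $l$ have long-run variance $\sigma_l^2$. Then $\gamma=\sum\sigma_lg_{li}\varphi_{li}$, with independent standard normal variables $g_{li}$. Hence $\gamma$, and with it $\Gamma$, is continuous provided that

$$\sum_l\sigma_l\sqrt{\log(2N_l)}<\infty.\tag{4.3}$$

We first show that the polynomial restriction on the bandwidth is necessary.

**Lemma 4.1.** *Let $r>1$, $c=(r+5)/\log(4/3)$, and $D\ge1$. For all large $m$ there is a strictly stationary sequence $\zeta_j=\pm1$ with the following properties. The maximal correlation between $\sigma(\zeta_j,j\le0)$ and $\sigma(\zeta_j,j\ge k)$ is at most $m^{-r}$ for $k\ge1$, and is zero for $k\ge m$. Moreover,*

$$P\Big(\sum_{j=1}^m(\zeta_j-E\zeta_j)\ge\tfrac12\sqrt{Dm\log m}\Big)\ge\tfrac12m^{-c\log(2+D)}.$$

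**Proof.** Put

$$\mu^2=D\log m/m,\qquad p_u=m^{-c\log(2+Du/m)},$$

so that $p_u$ decreases in $u$ and $p_u\le p_0\le m^{-r-5}$. Independently, mark each interval of integers of length $u\le m$ with probability $p_u$. Given the marks, let the $\zeta_j$ be independent signs, with mean $\mu$ if $j$ lies in a marked interval and mean zero otherwise.

Independence at lags $k\ge m$ is clear. We have $E\zeta_j\le m^2p_0\mu\le\mu/4$. Given that $[1,m]$ is marked, $\sum_1^m\zeta_j$ has mean $m\mu$ and variance at most $m$. The tail bound follows from Chebyshev's inequality.

It remains to bound the correlation at lag one. Let $(-U,V]$ be the union of the marked intervals that contain both $0$ and $1$, with $U=V=0$ if there is none. Given $(U,V)$, the past $(\zeta_j)_{j\le0}$ and the future $(\zeta_j)_{j\ge1}$ are independent. Their laws depend only on $U$ and on $V$, respectively.

Let $f$ and $f'$ be functions of the past and of the future, with mean zero and variance one. Put $f_u=E(f\mid U=u)$ and $f'_v=E(f'\mid V=v)$. Then $Eff'=Ef_Uf'_V$. For $u\ge1$ and large $m$,

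$$|f_u|\le2p_u^{-1/2},\qquad|f_u|\le\sqrt2\,m^{Du/(2m)},\tag{4.4}$$

and the same bounds hold for $f'$.

The first bound holds because $P(U=u)\ge p_{u+1}/2\ge p_u/4$. For the second, condition on the marks of the intervals contained in $(-\infty,0]$; these are independent of $U$. The likelihood ratio of the past under $U=u$, with respect to $U=0$, is then a product of at most $u$ factors $1+\mu\zeta_j$. Its second moment is at most $(1+\mu^2)^u\le m^{Du/m}$. Now use the Cauchy–Schwarz inequality and $E(f^2\mid U=0)\le2$.

Since $f$ and $f'$ are centered, the event $U=V=0$ contributes at most $P(U\ge1)/P(U=0)\le2m^2p_0$ to $|Eff'|$. For $u,v\ge1$, the event $\{U=u,V=v\}$ is produced either by one marked interval or by two distinct ones. Therefore

$$P(U=u,V=v)\le p_{u+v}+m^2p_up_v.$$

By (4.4), the terms $m^2p_up_v$ contribute at most $4m^4p_0$ in total.

For the terms $p_{u+v}$, put $z=D(u+v)/m$. If $z\le2$, the second bound in (4.4) gives $p_{u+v}|f_uf'_v|\le2mp_0$. If $z>2$, the first bound and the concavity of the logarithm give

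$$p_{u+v}|f_uf'_v|\le4m^{-c\log\{(2+z)/(2+z/2)\}}\le4m^{-c\log(4/3)}=4m^{-r-5}.$$

There are at most $m^2$ pairs $(u,v)$. So $|Eff'|\le Cm^{-r-1}\le m^{-r}$. ∎

**Theorem 4.1.** *Let $r>1$, and suppose that $\limsup\log(1/h_m)/\log m=\infty$. There is an error sequence satisfying H2, with continuous trajectories, $|e^{(j)}|_\infty\le1$, $\alpha(k)\le k^{-r}$, and continuous $\gamma$, for which $|S_m|_\infty$ is not bounded in probability.*

This sequence satisfies H1 for large $p$, and $\Delta_m^*\to0$ for every $\beta<1/2$. Hence, for local weights, the criteria of Theorem 3.1 are valid for all errors satisfying H1 and H2 if and only if $\log(1/h_m)=O(\log m)$.

**Proof.** At level $l$ take $D=2^l$ and $N_l=\lceil m_l^{1+c\log(2+D)}\rceil$. By hypothesis, $m_l$ can be chosen arbitrarily large with $4h_{m_l}N_l\le2^{-l}$. Let $(c_{li}^{(j)})_j$, $i\le N_l$, be independent copies of $a_l(\zeta_j-E\zeta_j)_j$. Here $\zeta$ is given by Lemma 4.1 with $m=m_l$, and

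$$a_l=2^{-l/4}(\log m_l)^{-1/2}\le1/2.$$

Since $a_l\to0$, the trajectories are continuous, and they are bounded by one.

For independent pairs of $\sigma$-fields, the maximal correlation between the two joins is the supremum of the individual maximal correlations (Csáki and Fischer [4]; see [3]). The maximal correlation dominates $\alpha$. Hence $\alpha(k)\le\sup\{m_l^{-r}:m_l>k\}\le k^{-r}$.

We have $\sigma_l^2\le3a_l^2$ and $\log(2N_l)\le Cl\log m_l$, so (4.3) holds. Finally, by (4.2) and the independence of the copies,

$$P(|S_{m_l}|_\infty\ge2^{l/4-1})\ge1-e^{-m_l/2}.\qquad∎$$

The next result shows that neither the exponent $1/(1+r)$ in Theorem 3.1 nor the exponent $\tau^*$ in Corollary 3.1 can be improved. The boundary values themselves are not decided here.

**Theorem 4.2.** *Let $p>2$, $r>p/(p-2)$, and $0<\beta<1/(1+r)$. Suppose that $h_m\asymp m^{-\tau}$ with $\tau>\tau^*$. There is an error sequence satisfying H1 and H2, with continuous trajectories, continuous $\gamma$, and $\Delta_m^*\to_P0$, for which $|S_m|_\infty$ is not bounded in probability.*

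**Proof.** Fix $\tau'\in(\tau^*,\tau)$. Choose $\beta<\beta_1<\beta_2<1/(1+r)$ such that

$$p/2-1-p\beta_1+\beta_2<\tau',\qquad2(\beta_2-\beta_1)<\tau'.$$

At level $l$, writing $m=m_l$, put $N_l=\lceil m^{\tau'}\rceil$, $\ell_l=\lceil m^{\beta_2}\rceil$, and $v_l=m^{1/2-\beta_1}$. Let $Z_a$, $a\in\mathbb Z$, be independent vectors in $\mathbb R^{N_l}$. Each is zero with probability $1-1/m$, and is otherwise uniform on the signed coordinate vectors. Let $(c_{li}^{(j)})_i$ be $v_l$ times the last nonzero $Z_a$ with $j-\ell_l<a\le j$, or zero if there is none.

By symmetry the coefficients are centered, and distinct coefficient sequences are uncorrelated. Also

$$E|c_{li}^{(j)}|^p\le v_l^p\ell_l/(mN_l),\qquad\sigma_l^2\le2v_l^2\ell_l^2/(mN_l).$$

Both bounds are of the order of a negative power of $m$. So we may choose the $m_l$ in such a way that the $p$th moments are bounded, (4.3) holds, and $\ell_l^{1+r}/m_l\le2^{-l}$. By the Borel–Cantelli lemma each curve involves only finitely many levels, and hence is continuous.

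Replace every $Z_a$ with $a\le0$ by zero. This changes $(e^{(j)})_{j\ge k}$ with probability at most $\sum_{\ell_l>k}\ell_l/m_l\le k^{-r}$, and it makes that sequence independent of the past. Therefore $\alpha(k)\le k^{-r}$.

Let $m=m_l$. With probability tending to $1/e$, exactly one $Z_a$ of level $l$ with $1-\ell_l<a\le m$ is nonzero, and its index lies in $[1,m-\ell_l+1]$. By (4.2), $|S_m|_\infty\ge m^{\beta_2-\beta_1}$ on this event.

Finally, let $m$ be arbitrary and $A\ge1$. A level with $m_l>Am$ occurs among the first $m$ curves with probability at most

$$\sum_{m_l>Am}(m+\ell_l)/m_l\le2/A+o(1).$$

If no such level occurs, these curves are bounded by $(Am)^{1/2-\beta_1}$, and so $\Delta_m^*\le CAm^{\beta-\beta_1}$. Thus $\Delta_m^*\to_P0$. ∎

**Remark 4.1.** The two criteria in Theorem 3.1 are different. Let $h_m\asymp m^{-p-1}$ and $N_l=\lceil m_l^p\rceil$. Let $\tilde e^{(j)}$ be independent curves of the form (4.1), with coefficient vector $m_lZ_j$ at level $l$, where $Z_j$ is as above. These curves are continuous and have bounded pointwise $p$th moments. Put $e^{(j)}=\tilde e^{(j)}-\tilde e^{(j-1)}$.

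Then H1 to H4 hold, $\Gamma=0$, and $S_k=m^{-1/2}L_m(\tilde e^{(k)}-\tilde e^{(0)})$. Hence $S_m\to_P0$, and the CLT holds. But for $m=m_l$ we have $\max_k|S_k|_\infty\ge m^{1/2}$ with probability bounded away from zero, so the invariance principle fails. This contrasts with [6, Theorem 2], where an integrability condition on the envelope makes the two limit theorems equivalent for unsmoothed sums.

## APPENDIX

(a) *Local weights.* Since $|L_mf-f|_\infty\le C\omega(f,h)$, H3 holds. The weights are Lipschitz, with $\sum_i|w_{ni}'(x)|\le C/h$ almost everywhere. Under H1, the curve $X=X^{(j)}$ therefore satisfies $\|X(x)\|_p\le C$ and $\|X'(x)\|_p\le C/h$. Hölder's inequality gives

$$E\,\omega(X,\delta)\le C\delta^{1-1/p}/h,$$

so H4 holds if $\log(1/h)=O(\log m)$.

On an interval $Q$ of length at most $h$ containing $x_0$, we have $\sup_Q|X|\le|X(x_0)|+\int_Q|X'|$, and the right-hand side is bounded in $L^p$. Summing over a partition of $[0,1]$ gives $E|X|_\infty^p\le C/h$. If all the $|e^{(j)}(x)|$ are bounded by a single variable in $L^p$, then $E|X|_\infty^p\le C$.

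(b) *Kernel weights and interpolation.* Let $x_i=i/n$. Let $K\ge0$ be Lipschitz, zero outside $[-1,1]$, and bounded away from zero on $[-1/2,1/2]$. Put

$$w_{ni}(x)=K((x-x_i)/h)\Big/\sum_{k}K((x-x_k)/h).$$

If $nh\ge2$, the denominator is of order $nh$. Only $O(nh)$ numerators are nonzero, and each has Lipschitz constant $O(1/h)$. So these weights are local. The weights of linear interpolation are local with $h=1/n$. In both cases the bias condition of Theorem 3.1(iv) holds if $g$ is Hölder of order $s\le1$ and $mh^{2s}\to0$.

(c) *The assumptions of* [9, Theorem 3.8]. Put $p=2+\theta$. In that theorem the errors are identically distributed, $e(0)\in L^p$, and the covariances converge. The function $g$ is Lipschitz, and the weights are continuous and nonnegative, with sum one. Further, for some $0<a<1$ and $a_1>p/(2a)$,

$$\sum_k\alpha(k)^{(1-a)(1-2/p)}<\infty,\qquad E\,\omega(e,\delta)^p\le C\delta^{a_1}.$$

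Write $c=\min(1,a_1/p)$ and $v_n=\sup_x\sum_iw_{ni}(x)(x_i-x)^2$. The design satisfies $m\delta_n^{2c}\to0$ and $mv_n/\delta_n^2\to0$ for some sequence $\delta_n\to0$.

Since $\alpha(k)$ is nonincreasing, H1 holds with $r=p/\{(1-a)(p-2)\}$. We have $v_n=o(1/m)$. This gives H3, the bias condition, and $\sum_iw_{ni}(x)|x_i-x|^c\le Cm^{-c/2}$. Also $E|e|_\infty^p<\infty$, which is the moment bound of Corollary 3.1 with $\tau=0$. Finally,

$$E|L_me-e|_\infty\le C(\delta_n^c+v_n/\delta_n^2)=o(m^{-1/2}),$$

so H4 holds for every $\kappa\ge1$ with $\kappa>1/(2c)$. Theorem 3.2 therefore contains Theorem 3.8 of [9], including its nonstationary case.
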